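# Learning Permutations with a Fixed Loss Motif

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the on-line learning of permutations when every loss matrix is a row permutation of one known matrix, the loss motif. We give a polynomial-time algorithm that is nearly minimax optimal for every motif. For $n$ elements and any number of trials, its regret is at most $O(\ln^2 n)$ times the best regret possible for that motif, plus $O(n\ln^2 n)$. The factor drops to $O(\ln n)$ as the number of trials grows. In contrast, exponential weights with the best learning rate can be off by a factor of $\sqrt n$. The analysis also characterizes the minimax regret: up to the same factors, the adversary can do no better than to split the positions into pairs and let a random walk decide each pair. Finally, we determine the regret of the six motifs of Helmbold and Warmuth up to constant factors.

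**Keywords:** permutation, ranking, on-line learning, minimax regret, loss motif, defensive forecasting

## 1. Introduction

A system that ranks items is usually judged by a rule that is fixed before any data arrive. Helmbold and Warmuth (2009) describe such a rule by a *loss motif* $M\in[0,1]^{n\times n}$, where $M_{x,j}$ is the loss for putting an element in position $j$ when its correct position is $x$. In each trial the learner predicts a permutation, nature reveals the correct one, and the losses of the $n$ elements are added. The *regret* is the expected amount by which the learner's total loss exceeds that of the best fixed permutation. We write $R_T(M)$ for the smallest regret that can be guaranteed over $T$ trials.

For example, consider predicting the finishing order of the same $n$ teams in a series of races. One contest counts misplaced teams, a second adds up how far each team is from its true place, and a third cares mostly about the winner. These contests have different motifs, and there is no reason for them to be equally hard.

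The PermELearn algorithm of Helmbold and Warmuth handles arbitrary loss matrices. Given an upper bound $\mathcal L_{\rm est}$ on the loss of the best permutation, its regret is at most
$$\sqrt{2\mathcal L_{\rm est}\,n\ln n}+n\ln n. \tag{1}$$
This is optimal up to a constant factor when nature is unrestricted. We ask what happens once the motif is fixed. What determines $R_T(M)$, and can one efficient algorithm come close to it for every $M$?

The answer is not a norm of the motif. Charging one for each misplaced element gives regret $\Theta(n\sqrt T)$. Charging one for each correctly placed element only changes the sign of the loss, up to a constant, yet (1) with $\mathcal L_{\rm est}=T$ gives $O(\sqrt{nT\ln n})$ for large $T$. Random fluctuations cause regret only when they separate permutations whose expected losses are nearly tied for best. Which ties nature can arrange depends on the whole matrix.

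We show that it suffices to consider ties between two elements that compete for two positions. Section 3 defines a quantity $S_T(M)$, the *swap value*, that measures how much nature can extract from such ties. Theorems 6 and 9 show that, for an absolute constant $c$,
$$\frac{S_T(M)}{42}-\frac n2\;\le\;R_T(M)\;\le\;c\,\big(S_T(M)\ln^2 n+n\ln n\big). \tag{2}$$
The upper bound is achieved by a polynomial-time algorithm, MotifLearn, that does not need to know $T$. Its regret is therefore
$$O\big((R_T(M)+n)\ln^2 n\big)\qquad\text{for every }M\text{ and every }T. \tag{3}$$
As $T\to\infty$, the ratio to $R_T(M)$ becomes $O(\ln n)$. Bound (3) also holds when nature may choose among several motifs, so it covers every finite set of loss matrices that treats the elements alike.

MotifLearn never computes $S_T(M)$. It forecasts nature's move, predicts with a best response to the forecast, and keeps a guess at the difficulty of the motif. It doubles the guess only when its own forecasts can be rearranged into a swap strategy that is hard for every learner.

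Earlier bounds tailored to a motif treat particular families. Examples are list update (Blum et al., 2003), losses that are linear in the position (Ailon, 2014), and experts with sparse losses or gains (Kwon and Perchet, 2016), where the sign is also known to matter. Among general results, mirror descent with a suitable regularizer is nearly optimal for centrally symmetric decision and loss sets (Srebro et al., 2011). Such a regularizer can be found in time exponential in the dimension (Gatmiry et al., 2025). The example above shows that symmetrizing a motif can cost a factor of $\sqrt{n/\ln n}$. Second-order methods (Koolen and van Erven, 2015; Chen et al., 2021) and correlated perturbations (Negrea et al., 2026) adapt efficiently to restricted losses, but we know of no guarantee like (3) for them.

Several of our tools are borrowed. The view of regret through best responses to nature's distribution is that of Abernethy et al. (2009). Choosing forecasts to keep a test statistic small is defensive forecasting (Vovk et al., 2005). We use it in randomized form (Foster and Hart, 2021) and compute the forecasts by regret minimization (see Zhang et al., 2025). Our bookkeeping adapts the local ratio method for streaming matchings of Paz and Schwartzman (2017). The new step is the conversion of an arbitrary sequence of forecasts into a strategy for nature, which lets us match the upper bound on every motif.

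Sections 2 and 3 give the notation and the model. Section 4 presents MotifLearn and Section 5 bounds its regret. Section 6 analyzes a simpler algorithm that suffices for the standard motifs, and Section 7 proves the lower bounds. The appendices treat long horizons and families of motifs.

## 2. Notation

Matrices are $n\times n$ with $n\ge2$ unless stated otherwise. We write $A_i$ for row $i$ of $A$ and $A\bullet B=\sum_{i,j}A_{i,j}B_{i,j}$. A permutation $\Pi$ is identified with the matrix that has ones in the entries $(i,\Pi(i))$. By Birkhoff's Theorem, the doubly stochastic matrices are exactly the expectations of random permutations. We use $i$ for elements, $j,k,l$ for positions, and $x$ for rows of the motif.

For a distribution $p$ on the rows of $M$, let
$$\operatorname{Var}_p(j,k)=\min_a\sum_x p_x\,(M_{x,j}-M_{x,k}-a)^2 .$$
This variance is at most one and is concave in $p$. If $p\ge\theta p'$ entry-wise, then $\operatorname{Var}_p(j,k)\ge\theta\operatorname{Var}_{p'}(j,k)$.

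## 3. On-line Protocol

The learner knows $M$. Each trial proceeds as follows:

- The learner draws a permutation $\widehat\Pi$.
- Nature, without seeing the draw, reveals a permutation $\Pi$. We say that element $i$ *receives* row $\Pi(i)$ of the motif.
- The loss matrix is $L=\Pi M$, and the learner loses $\widehat\Pi\bullet L$.

The minimax regret $R_T(M)$ is the infimum over learners of the largest regret on a fixed sequence of $T$ permutations. Figure 1 lists the six motifs of Helmbold and Warmuth with the rates that we prove in Sections 6 and 7.

| motif | $M_{x,j}$ | leading term of (1) | $R_T(M)$ |
|---|---|---|---|
| misplaced elements | $[x\ne j]$ | $n\sqrt{T\ln n}$ | $n\sqrt T$ |
| displacement | $\lvert x-j\rvert/(n-1)$ | $n\sqrt{T\ln n}$ | $n\sqrt T$ |
| weighted displacement | $\lvert x-j\rvert/(x(n-1))$ | $\sqrt{nT}\,\ln n$ | $\sqrt{nT}$ |
| wrong half | $[x,j\text{ in different halves}]$ | $n\sqrt{T\ln n}$ | $n\sqrt T$ |
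| top two in top three | $[x\le2,\ j>3]$ | $\sqrt{nT\ln n}$ | $\sqrt T$ |
| list update | $[x=1](j-1)/(n-1)$ | $\sqrt{nT\ln n}$ | $\sqrt{nT}$ |

**Figure 1:** Orders of growth for $n\ge4$ and $T$ at least a large constant times $n$. In (1) we take $\mathcal L_{\rm est}$ to be the average loss over all permutations. The last rate was already known (Blum et al., 2003; Ailon, 2014).

We now describe the strategies for nature that characterize $R_T(M)$. A *swap schedule* of length $T$ consists of doubly stochastic matrices $Q^1,\dots,Q^T$ and a set of disjoint pairs of positions. Each pair $\{j,k\}$ has a *deadline* $\tau_{j,k}\le T$, and we require
$$Q^t_j=Q^t_k\qquad\text{for all }t\le\tau_{j,k}.$$
Row $Q^t_l$ is the distribution of the motif row received by the element intended for position $l$. The two elements of a pair look alike until their deadline, so nature can wait until then to decide which is intended for which position.

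Let $\operatorname{gap}(Q)=I\bullet QM-\min_U U\bullet QM$, where $U$ ranges over permutations. This function is convex and non-negative. The *spread* and the *gap* of a schedule are
$$\sigma=\sum_{\{j,k\}}\Big(\sum_{t\le\tau_{j,k}}\operatorname{Var}_{Q^t_j}(j,k)\Big)^{1/2},\qquad \gamma=\sum_{t=1}^T\operatorname{gap}(Q^t).$$
The spread measures what hindsight gains from the pairs. The gap measures what a learner who knows the schedule can gain over the intended assignment. The swap value is
$$S_T(M)=\sup\frac{\sigma^2}{\sigma+\gamma},$$
where the supremum is over schedules of length $T$ and $0/0=0$.

The uniform matrix has gap zero, so it can be used to pad a schedule. Hence $S_T(M)$ is non-decreasing in $T$. Also $S_T(M)\le\sup\sigma\le n\sqrt T/2$.

## 4. MotifLearn Algorithm

MotifLearn runs in phases. Each phase has a guess $g$, which is $2n$ in the first phase and doubles from one phase to the next. All other stored quantities are reset to zero when a phase begins. Throughout, $\lambda=4000(1+\ln n)$. We have not optimized the constants.

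### 4.1 Processing a Forecast

A *forecast* is a doubly stochastic matrix $P$, where $P_{i,x}$ is read as the probability that element $i$ receives row $x$. Solving the assignment problem for $PM$ and its dual gives a permutation $\widehat\Pi$ and a decomposition
$$(PM)_{i,j}=\alpha_i+\beta_j+r_{i,j},\qquad r\ge0,\qquad \widehat\Pi\bullet r=0. \tag{4}$$

The algorithm stores the sum $C$ of the reduced cost matrices $r$. For each *triple*, meaning an element $i$ and two distinct positions $j,k$, it stores a sum of variances $V_{i,j,k}$. It also stores a charge $u_i$ for each element and a charge $w_j$ for each position. These determine the *radius* and the *scale* of each entry:
$$\rho_{i,j}=\frac gn+u_i+w_j+\frac{C_{i,j}}\lambda,\qquad s_{i,j}=\min(\rho_{i,j},g). \tag{5}$$

**Algorithm 1** (MotifLearn: processing a forecast $P$)

1. Compute $\widehat\Pi$ and $r$ as in (4). Add $r$ to $C$, and add $\operatorname{Var}_{P_i}(j,k)$ to each $V_{i,j,k}$.
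2. For each triple in turn, let $e=\sqrt{V_{i,j,k}}-\rho_{i,j}-\rho_{i,k}$. If $e>0$, add $e/4$ to each of $u_i,w_j,w_k$. We call this a *raise* of size $e/4$.
3. *Reject the guess* if $\sum_iu_i+\sum_jw_j>g$, or if some triple has $V_{i,j,k}>4g\max(\rho_{i,j},\rho_{i,k})$.
4. Otherwise, for each $i$ let $\ell_i$ be the smallest power of four that is at least $\min_k\rho_{i,k}$. Let the *baseline* $B_i$ be the uniform distribution on $\{k:\rho_{i,k}\le\ell_i\}$.

Within a phase, the radii and scales are at least two and never decrease. A raise makes $\sqrt{V_{i,j,k}}=\rho_{i,j}+\rho_{i,k}$ for its triple. So after Step 2 every triple has $\sqrt{V_{i,j,k}}\le\rho_{i,j}+\rho_{i,k}$. If the guess is not rejected, it follows that
$$V_{i,j,k}\le4F\big(\max(\rho_{i,j},\rho_{i,k})\big),\qquad\text{where }F(\rho)=\rho\min(\rho,g). \tag{6}$$

### 4.2 Updating the Potential

When the loss matrix $L$ arrives, the error of the forecast is $X=PM-L$. We measure each error against the baseline of its row:
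$$\bar X_{i,j}=X_{i,j}-B_i\cdot X_i .$$
If element $i$ received a row drawn from $P_i$, then $\bar X_{i,j}$ would have mean zero. Let $v_{i,j}$ be the variance it would have. The algorithm stores a number $y$ and a matrix $Y$, which it updates by
$$y:=y+(B-\widehat\Pi)\bullet X,\qquad Y_{i,j}:=Y_{i,j}+\bar X_{i,j}-\frac{v_{i,j}}{s_{i,j}}. \tag{7}$$
Its potential is
$$\Psi=y+\sum_{i,j}\varphi(Y_{i,j},s_{i,j}),\qquad \varphi(z,s)=s\ln\Big(1+\frac{e^{z/s}}{n^2}\Big)+\frac{g-s}{n^2}.$$
At the start of a phase, $\Psi\le g$.

Fix the state and the forecast. The terms of (7) that belong to element $i$ depend only on the row that $i$ receives. So the new potential can be written as $\Pi\bullet H$ for a matrix $H=H(P)$ that is known before nature moves. Entry $H_{i,x}$ collects the terms of element $i$ when it receives row $x$, together with $1/n$ of the old $y$. Since $\varphi$ is 1-Lipschitz in $z$, entries in the same row of $H$ differ by at most $2n+2\le3n$.

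### 4.3 Selecting a Forecast

We want the potential not to grow, whichever permutation nature picks. To find suitable forecasts we run PermELearn as an inner loop, in the role of nature.

**Algorithm 2** (MotifLearn: trial $t$)

1. Run a fresh copy of PermELearn for $K=n^3t^4$ rounds, tuned with $\mathcal L_{\rm est}=nK$. In each round:
   - Let $P$ be its expected prediction, and apply Algorithm 1 to $P$ on a separate copy of the current state.
   - If the guess is rejected, start a new phase and begin trial $t$ again.
   - Otherwise give PermELearn the loss matrix with entries $(\max_{x'}H_{i,x'}-H_{i,x})/(3n)$, where $H=H(P)$.
2. Pick one of the $K$ rounds uniformly at random. Keep its copy of the state and predict with its $\widehat\Pi$.
3. Receive $L$ and apply (7).

We use the version of PermELearn with approximate balancing (Helmbold and Warmuth, 2009, Section 4.2). It runs in polynomial time, its expected predictions are exactly doubly stochastic, and its regret is at most (1) plus one. By Lemma 5 below, there are $O(\ln(nt))$ phases in the first $t$ trials. Thus trial $t$ takes a number of arithmetic operations, including roots, exponentials and logarithms, that is polynomial in $n$ and $t$.

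**Lemma 1** *For any past and any choice of $\Pi$ in trial $t$, the expected increase of $\Psi$ in Steps 2 and 3 of Algorithm 2 is $O(n/t^2)$.*

**Proof** We first show that $P\bullet H(P)\le\Psi$ for every forecast, where $\Psi$ is the old potential.

The function $\psi(a)=\ln(1+e^a/n^2)$ is convex, so $\psi(a)-a\psi'(a)\le\psi(0)\le1/n^2$. Hence $\partial\varphi/\partial s\le0$, and increasing the scales does not increase the potential.

Now let element $i$ receive a row drawn from $P_i$. Its contribution to $y$ has mean zero. Since $|\bar X_{i,j}|\le2\le s_{i,j}$ and $e^a\le1+a+a^2$ for $a\le1$,
$$\mathbb E\exp\Big(\frac{\bar X_{i,j}}{s_{i,j}}-\frac{v_{i,j}}{s_{i,j}^2}\Big)\le1 .$$
By concavity of the logarithm, $\varphi(Y_{i,j},s_{i,j})$ does not increase in expectation. Summing over the elements proves the claim.

The expected increase of $\Psi$ is therefore at most the average of $(\Pi-P)\bullet H(P)$ over the $K$ rounds. This average is $3n/K$ times the regret of the inner loop against $\Pi$. By (1) it is $O(n^2\sqrt{(\ln n)/K})=O(n/t^2)$. ∎

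## 5. Bounds for MotifLearn

We first show that tuning PermELearn cannot give (3). We then bound the regret of a phase in terms of its guess, and the guess in terms of the swap value.

### 5.1 One Learning Rate Is Not Enough

**Lemma 2** *Let $n\ge5$, let $T\ge n$ be even, and let $M$ be the all-ones matrix minus $\operatorname{diag}(1,\frac1n,\dots,\frac1n)$. Then $R_T(M)\le2\sqrt T$. For every learning rate $\eta>0$, PermELearn with uniform initial weights has worst-case regret $\Omega(\sqrt{nT})$ on this motif.*

**Proof** The upper bound follows from Theorem 7 below. For the lower bound we count gains instead of losses. PermELearn's weight matrix $W$ is obtained by exponentiating $\eta$ times the cumulative gains, and then scaling rows and columns to make the result doubly stochastic.

First let nature always play the identity. After $t\le n/\eta$ trials, symmetry gives $W_{i,i}=e^{\eta t/n}W_{i,j}$ for distinct $i,j\ge2$. So $W_{i,i}\le e/(e+n-2)\le1/2$. Each such trial adds at least $2/5$ to the regret, and no trial subtracts from it. The regret is thus at least $\frac25\min(T,n/\eta)$.

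Next let nature alternate between the identity and the transposition of 1 and 2. Before an odd trial $W_1=W_2$, so $W_{1,1},W_{2,2}\le1/2$. Before an even trial there is a $q>0$ such that $W_{1,j}/W_{2,j}$ equals $qe^{\eta}$ for $j=1$, $qe^{-\eta/n}$ for $j=2$, and $q$ otherwise. The smallest of these ratios is at most one, so $W_{1,2}\le1/2$. Moreover,
$$\frac{W_{1,1}}{1-W_{1,1}}\ge e^\eta\,\frac{W_{2,1}}{1-W_{2,1}} .$$
Together with $W_{1,1}+W_{2,1}\le1$, this gives $W_{2,1}\le1/(1+e^{\eta/2})$. So over each two trials the identity gains at least $\frac12-1/(1+e^{\eta/2})\ge\min(\eta,1)/10$ more than the algorithm.

Use the first sequence if $\eta\le\sqrt{n/T}$ and the second otherwise. ∎

Separate learning rates for the positions would repair this example. The harder task is to prove that a repair works for all motifs, since that requires a matching lower bound for each one.

### 5.2 The Regret of a Phase

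We number the trials of a phase from one and use superscripts for values after a trial. Inequality (6) controls the variance between two fixed positions. The next lemma extends this to the moving baseline.

**Lemma 3** *Let $\kappa=34^2(1+\ln n)$. For all $i,j$ and every trial $t$ of a phase, $\sum_{\tau\le t}v^\tau_{i,j}\le\kappa F(\rho^t_{i,j})$.*

**Proof** Fix $i$ and drop it from the notation. Let $h=1+\ln n$, and let $A^\tau$ be the support of the baseline $B^\tau$. For a sequence of vectors $a^\tau$ and a set of trials $J$, let $\|a\|_J^2$ be the sum over $\tau\in J$ of the variance of $a^\tau\cdot M_x$ when $x\sim P^\tau_i$. This defines a seminorm. With $e_j$ the $j$th unit vector, $\|e_j-e_k\|^2_{[1,t]}=V^t_{j,k}$, and the sum in the lemma is $\|e_j-B\|^2_{[1,t]}$.

We claim that
$$\|B-e_k\|_{[1,t]}\le8\sqrt{hF(\ell^t)}\qquad\text{for all }k\in A^t,$$
and prove this by induction on $t$. Put $\ell=\ell^t$. Let $t'$ be the last trial with $\ell^{t'}<\ell$, or zero if there is none.

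During $(t',t]$ the sets $A^\tau$ shrink, and all of them contain $k$. List their members by the last trial in this interval at which they are present, latest first. The $m$th member $l$ never has weight above $1/m$ in the interval. At its last trial, (6) gives $V_{l,k}\le4F(\ell)$. By convexity,
$$\|B-e_k\|^2_{(t',t]}\le\sum_{m=1}^n\frac{4F(\ell)}m\le4hF(\ell).$$
This proves the claim if $t'=0$. Otherwise take $k'\in A^{t'}$. Both $k$ and $k'$ have radius at most $\ell$ at trial $t'$, and $F(\ell^{t'})\le F(\ell)/4$. So
$$\begin{aligned}\|B-e_k\|_{[1,t]}&\le\|B-e_{k'}\|_{[1,t']}+\|e_{k'}-e_k\|_{[1,t']}+\|B-e_k\|_{(t',t]}\\&\le(4+2+2)\sqrt{hF(\ell)},\end{aligned}$$
as claimed.

Finally, let $k$ have the smallest radius at trial $t$. Then $k\in A^t$ and $V^t_{j,k}\le4F(\rho^t_j)$. Also $\ell^t\le4\rho^t_j$, so $F(\ell^t)\le16F(\rho_j^t)$. Hence $\|e_j-B\|_{[1,t]}\le(2+32)\sqrt{hF(\rho^t_j)}$. ∎

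**Lemma 4** *After any number of trials of a phase, every permutation $U$ satisfies*
$$\sum_\tau(\widehat\Pi^\tau-U)\bullet L^\tau\le\Psi+2\lambda g .$$

**Proof** By (4), each trial has $(\widehat\Pi-U)\bullet L=(B-\widehat\Pi)\bullet X+U\bullet\bar X-U\bullet r$. By (7), the left-hand side of the lemma therefore equals
$$y+\sum_{(i,j):\,j=U(i)}\Big(Y_{i,j}+\sum_\tau\frac{v^\tau_{i,j}}{s^\tau_{i,j}}-C_{i,j}\Big). \tag{8}$$

Fix an entry, let $\Lambda^\tau=v^1+\dots+v^\tau$, and let $\Lambda$ and $\rho$ be the final values. Lemma 3 gives $1/s^\tau\le1/\rho^\tau+1/g\le\sqrt{\kappa/\Lambda^\tau}+1/g$. Using Lemma 3 again,
$$\sum_\tau\frac{v^\tau}{s^\tau}\le2\sqrt{\kappa\Lambda}+\frac\Lambda g\le3\kappa\rho .$$

Also $Y_{i,j}\le\varphi(Y_{i,j},s_{i,j})+2\rho_{i,j}\ln n$, and every $\varphi$ term of $\Psi$ is non-negative. Since $3\kappa+2\ln n\le\lambda$, expression (8) is at most
$$\Psi+\sum_i\big(\lambda\rho_{i,U(i)}-C_{i,U(i)}\big)=\Psi+\lambda\Big(g+\sum_iu_i+\sum_jw_j\Big)\le\Psi+2\lambda g .$$
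∎

### 5.3 When Is a Guess Rejected?

The next lemma is where the motif structure enters. Nature can give any element the forecast that was made for any other, so it can create a tie by giving the same forecast to two elements. This overuses some rows of the motif and underuses others. We repair the imbalance with a component that is common to all elements, and such a component does not affect comparisons between permutations.

**Lemma 5** *If the guess $g$ is rejected during the first $T$ trials, then there is a swap schedule of length $T$ with $\sigma\ge g/6$ and $\gamma\le3\lambda\sigma^2/g$. In particular, $g\le4\lambda S_T(M)$.*

**Proof** Let $P^1,\dots,P^t$ be the forecasts kept in this phase, followed by the one that caused the rejection. We first find triples with distinct elements and disjoint pairs of positions, each with a time $\tau\le t$, such that the sums
$$\sigma_0=\sum\sqrt{V^\tau_{i,j,k}},\qquad\gamma_0=\sum\big(C^\tau_{i,j}+C^\tau_{i,k}\big)$$
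over these triples satisfy
$$\sigma_0\ge g/3\qquad\text{and}\qquad\gamma_0\le3\lambda\sigma_0^2/g. \tag{9}$$

Suppose the charges sum to more than $g$. Then the sizes of the raises sum to more than $g/3$. Scan the raises from last to first. Select a raise, with its triple and its time, if it shares no element or position with one already selected. Just after a raise, (5) gives
$$\sqrt{V_{i,j,k}}-\frac{C_{i,j}+C_{i,k}}\lambda\ge u_i+w_j+w_k .$$
The right-hand side is at least the total size of this raise and all earlier raises that share an element or position with it. Every raise is counted in this way by some selected raise. Thus $\sigma_0-\gamma_0/\lambda\ge g/3$, which implies (9).

Suppose instead that some triple has $V_{i,j,k}>4g\rho$, where $\rho=\max(\rho_{i,j},\rho_{i,k})$. Since $V_{i,j,k}\le4\rho^2$, we have $\rho>g$. This triple alone, with time $t$, has $\sigma_0>2g$ and $\gamma_0\le2\lambda\rho\le\lambda\sigma_0^2/g$. So (9) holds again.

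We now build the schedule. Its pairs are those of the selected triples, and their times are the deadlines. Fix a trial of the phase, with forecast $P$ and decomposition (4). Call a triple *open* if its deadline is at or after this trial. For a position $l$ in an open triple, let $a(l)$ be the element of that triple. For any other position, let $a(l)=\widehat\Pi^{-1}(l)$.

Each element occurs at most three times as $a(l)$, so
$$q_x=\frac1n\Big(1-\frac14\sum_lP_{a(l),x}\Big)\ge\frac1{4n}.$$
Define
$$Q_l=\tfrac14P_{a(l)}+q .$$
The entries of $q$ sum to $3/4$, so $Q$ is doubly stochastic. For an open triple $(i,j,k)$ we have $Q_j=Q_k$ and $\operatorname{Var}_{Q_j}(j,k)\ge\frac14\operatorname{Var}_{P_i}(j,k)$.

By (4), $U\bullet QM$ equals $\frac14\sum_lr_{a(l),U(l)}$ plus a term that does not depend on $U$. Since $r$ is non-negative and vanishes on $\widehat\Pi$,
$$\operatorname{gap}(Q)\le\frac14\sum_lr_{a(l),l}=\frac14\sum_{\text{open triples}}(r_{i,j}+r_{i,k}).$$

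After padding to length $T$, the schedule has $\sigma\ge\sigma_0/2\ge g/6$ and $\gamma\le\gamma_0/4\le3\lambda\sigma^2/g$. Therefore $S_T(M)\ge g/(6+3\lambda)\ge g/(4\lambda)$. ∎

**Theorem 6** *For every motif $M$ and every sequence of $T$ trials, the regret of MotifLearn is $O(S_T(M)\ln^2n+n\ln n)$.*

**Proof** Let $G$ be any deterministic upper bound on the guesses used in the first $T$ trials. The guesses sum to at most $2G$, and each phase starts with $\Psi\le g$. Sum Lemma 4 over the phases, and bound the expected increases of $\Psi$ by Lemma 1. This shows that the regret is at most
$$2(2\lambda+1)G+O(n). \tag{10}$$
By Lemma 5 we may take $G=\max(2n,8\lambda S_T(M))$. ∎

## 6. Gradient Descent Algorithm

For the motifs of Figure 1, a much simpler algorithm avoids all logarithmic factors. Let $\widetilde M$ be $M$ after its row means and then its column means have been subtracted. This changes the loss of every permutation by the same amount, so it does not affect the regret. Let $\|\cdot\|_*$ denote the sum of the singular values. Centering does not increase this norm.

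**Theorem 7** *For every motif, $R_T(M)\le\|\widetilde M\|_*\sqrt T$.*

**Proof** Use the singular value decomposition to write $\widetilde M=AB^\top$, where $\|A\|_F^2=\|B\|_F^2=\|\widetilde M\|_*$ and the columns of $B$ sum to zero. A random prediction with expectation $W$ has expected centered loss $(WB)\bullet(\Pi A)$.

Run projected gradient descent (Zinkevich, 2003) on the convex set $\{WB:W\text{ doubly stochastic}\}$. Start at zero, which corresponds to the uniform $W$. Every gradient $\Pi A$ has norm $\|A\|_F$ and every comparator $UB$ has norm $\|B\|_F$. With step size $\eta$, the regret is at most $\|B\|_F^2/(2\eta)+\eta T\|A\|_F^2/2$. Take $\eta=1/\sqrt T$. ∎

Suppose $M$ is a metric on the positions, possibly with zero distances, and let $D=\frac1n\sum_{x,j}M_{x,j}$. The metric has *negative type* if $-\widetilde M$ is positive semidefinite, which holds for all $\ell_1$ metrics. In that case $\|\widetilde M\|_*=-\operatorname{tr}\widetilde M=D$. The first, second and fourth motifs of Figure 1 are $\ell_1$ metrics with $D=\Theta(n)$.

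For the third motif, note that $|x-j|=\sum_{m=1}^{n-1}([x\le m][j>m]+[x>m][j\le m])$. So $|x-j|/(n-1)$ is the dot product of two unit vectors, one depending on $x$ and one on $j$. This gives $\|M\|_*\le(\sum_xx^{-2})^{1/2}\sqrt n\le\sqrt{2n}$.

Up to row constants, the fifth motif is minus a $2\times3$ block of ones, which has norm $\sqrt6$. The sixth has one non-zero row and norm at most $\sqrt n$. This proves the upper bounds in Figure 1.

## 7. Lower Bounds

We now turn a swap schedule into a random sequence of trials. The sequence does not depend on the learner's predictions, so its expected regret is a lower bound on $R_T(M)$.

**Lemma 8** *If a swap schedule of length $T$ has $N$ pairs, spread $\sigma$ and gap $\gamma$, then for every integer $m\ge1$,*
$$R_T(M)\ge\frac\sigma{3\sqrt m}-\frac\gamma m-N .$$

**Proof** We first compress the schedule. Replace each complete block of $m$ consecutive matrices by its average, and discard any incomplete block. Replace each deadline $\tau$ by $\lfloor\tau/m\rfloor$, and pad to length $T$. By convexity, the new gap is at most $\gamma/m$. By concavity, a pair whose variances summed to $V$ now has variances summing to some $V'\ge V/m-1$.

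For each trial, with matrix $Q$, we draw an independent permutation $\pi$ with expectation $Q$, as follows. For each pair $\{j,k\}$ whose deadline has not passed, put $d(x)=M_{x,j}-M_{x,k}$ and let $\mu$ be a median of $d$ under $Q_j$. Write $Q_j=(Q^-+Q^+)/2$, where $Q^-$ is a distribution supported on $\{d\le\mu\}$ and $Q^+$ is one supported on $\{d\ge\mu\}$. Replace rows $j$ and $k$ by $Q^-$ and $Q^+$. The resulting matrix is doubly stochastic, so we can draw a permutation with that expectation. Then, for each such pair, exchange $\pi(j)$ and $\pi(k)$ with probability $1/2$.

The difference $\Delta=d(\pi(j))-d(\pi(k))$ is symmetric and satisfies $|\Delta|\le2$. Its two terms lie on opposite sides of $\mu$, so
$$\mathbb E\Delta^2\ge2\,\mathbb E_{x\sim Q_j}(d(x)-\mu)^2\ge2\operatorname{Var}_{Q_j}(j,k).$$
Let $Z$ be the sum of these differences up to the pair's deadline, and put $\omega^2=\mathbb EZ^2\ge2V'$. Independence gives $\mathbb EZ^4\le3\omega^4+4\omega^2$. By Hölder's inequality, $\mathbb E|Z|\ge\omega^2/\sqrt{3\omega^2+4}\ge\omega/2-1$. Therefore
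$$\mathbb E\max(Z,0)\ge\frac\omega4-\frac12\ge\frac13\sqrt{V/m}-1 .$$

Nature keeps an intended permutation $U$, initially the identity, and gives element $i$ the row $\pi(U(i))$. Just after the deadline of $\{j,k\}$, it exchanges $U(j)$ and $U(k)$ if $Z>0$. The total loss of the final $U$ is exactly
$$\sum_t\sum_lM_{\pi^t(l),l}-\sum_{\{j,k\}}\max(Z,0),$$
and the first sum has expectation $\sum_tI\bullet Q^tM$.

Given the past, the expected loss matrix of trial $t$ is a row permutation of $Q^tM$. So every learner has expected loss at least $I\bullet Q^tM-\operatorname{gap}(Q^t)$ in that trial. Summing over the trials and subtracting the expected loss of $U$ proves the lemma. ∎

**Theorem 9** *For every motif and every $T$, $R_T(M)\ge S_T(M)/42-n/2$.*

**Proof** Take a schedule with $\sigma>0$. Put $a=(\sigma+\gamma)/\sigma\ge1$ and $m=\lceil6a\rceil^2$. Then $\gamma/m\le\sigma/(6\sqrt m)$ and $\sqrt m\le7a$. Lemma 8 gives $R_T(M)\ge\sigma/(42a)-n/2$. ∎

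Theorems 6 and 9 together prove (2) and (3).

The lower bounds in Figure 1 come from Lemma 8 with $m=1$. In each case the schedule repeats one matrix $Q$ of gap zero, and all deadlines equal $T$.

For a metric motif, use the pairs of a maximum weight matching. A random matching of size $\lfloor n/2\rfloor$ shows that its weight is at least $D/2$. Set $Q_j=Q_k=(e_j+e_k)/2$ for each pair, and $Q_l=e_l$ if $l$ is unmatched. By the triangle inequality, each row of $QM$ is minimized on the diagonal, so the gap is zero. Also $\operatorname{Var}_{Q_j}(j,k)=M_{j,k}^2$. Thus every metric of negative type satisfies
$$\tfrac16D\sqrt T-\tfrac n2\;\le\;R_T(M)\;\le\;D\sqrt T .$$

For the third and sixth motifs, take $Q$ uniform and pair $j$ with $j+\lceil n/2\rceil$. Each pair has $d(1)\le-1/2$ and $d(n)\ge0$, so its variance is at least $1/(8n)$. The spread is therefore $\Omega(\sqrt{nT})$.

For the fifth motif, let $Q_1,\dots,Q_4$ be uniform on the first four rows, and let $Q_l=e_l$ for $l>4$. The gap is zero, and the single pair $\{3,4\}$ has variance $1/4$.

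## 8. Conclusions

For every loss motif, the minimax regret is determined by ties between pairs of positions, up to logarithmic factors and an additive term that does not depend on the horizon. One polynomial-time algorithm attains this regret for all motifs. The main idea is that the learner's own forecasts supply the lower bound: two elements given the same forecast are tied, and the unused rows of the motif can be shared equally without changing which permutation is best.

MotifLearn is not a practical algorithm, since its inner loop is long and its constants are large. For motifs with regret of order $n\sqrt T$ or more, PermELearn is already within $O(\sqrt{\ln n})$ of optimal, which is better than our general factor. It would be interesting to obtain (3) with a simple weight update, and to find the best ratio achievable in polynomial time.

We also do not know how to approximate $S_T(M)$ efficiently from the motif alone, because MotifLearn finds a hard schedule only when the data lead it to one. A related question is whether deadlines are needed, or whether repeating a single matrix $Q$ is always nearly as hard as the best schedule.

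## Appendix A. Long Horizons

Let $S_\infty(M)$ be the supremum of $\sigma/\sqrt T$ over all $T$ and all schedules of length $T$ with gap zero. Uniform schedules show that $S_\infty(M)>0$ unless $\widetilde M=0$, in which case all permutations always have the same loss.

**Theorem 10** *Suppose $\widetilde M\ne0$, and let $A_T(M)$ be the worst-case regret of MotifLearn. Then*
$$\liminf_{T\to\infty}\frac{R_T(M)}{\sqrt T}\ge\frac{S_\infty(M)}3,\qquad\limsup_{T\to\infty}\frac{A_T(M)}{\sqrt T}\le24(2\lambda+1)S_\infty(M).$$
*In particular, $\limsup_TA_T(M)/R_T(M)=O(\ln n)$.*

**Proof** For the first bound, take a schedule of length $T_0$ with gap zero. Repeat each matrix $\lfloor T/T_0\rfloor$ times, scale the deadlines to match, pad, and apply Lemma 8 with $m=1$.

For the second bound, fix $a>S_\infty(M)$. By (10), it suffices to show that for large $T$ no guess $g\ge6a\sqrt T$ can be rejected by trial $T$. Suppose otherwise. Since $\sigma\le n\sqrt T/2$, Lemma 5 gives schedules of arbitrarily large length $T$ with $\sigma\ge a\sqrt T$ and $\gamma=o(T)$.

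Pass to a subsequence on which the pairs and the order of their deadlines are fixed. The deadlines cut each schedule into at most $n/2+1$ periods. Replace the matrices in each period by their average, which neither decreases the spread nor increases the gap. Pass to a further subsequence on which these averages and the relative lengths of the periods converge.

Every period of positive limiting length has a limiting matrix of gap zero. Repeating these matrices in the limiting proportions gives schedules of gap zero whose ratio $\sigma/\sqrt T$ tends to a limit of at least $a$. This contradicts the choice of $a$. ∎

## Appendix B. Several Motifs

Suppose that in each trial nature picks one of the known motifs $M^1,\dots,M^b$ as well as a permutation. We show that (3) still holds for the minimax regret of this game, with a constant independent of $b$ and a running time polynomial in $b$.

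First subtract from each motif its column means, add one to every entry, and divide by two. This halves all regrets and makes every column mean $1/2$. Stack the motifs into a $bn\times n$ matrix $M$. Forecasts and schedule matrices now have the form $(\theta_1P^1\mid\dots\mid\theta_bP^b)$, where $\theta$ is a probability vector and each block $P^c$ is doubly stochastic. These matrices form a convex set. Algorithm 1 and Lemmas 3 and 4 apply as written. There are three changes elsewhere.

The inner loop runs one copy of PermELearn for each motif and obtains $\theta$ from the Hedge algorithm (Freund and Schapire, 1997). This adds $O(n\sqrt{K\ln b})$ to its regret, so Lemma 1 holds with $K=bn^3t^4$.

The spread of a schedule is defined using the expected variance conditional on the motif. This quantity is still concave in the row $Q_j$. Lemma 8 then holds if nature first draws the motif and then splits at the median within that motif's block.

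In Lemma 5 we build $Q$ separately in each block, keeping the weights $\theta$. The bound on the gap is unchanged. Within a block, $d(x)=M_{x,j}-M_{x,k}$ has mean zero under the uniform distribution, and $q_x\ge1/(4n)$. So for every number $a$,
$$\mathbb E_{Q_j}(d-a)^2\ge\tfrac14\mathbb E_{P_i}(d-a)^2+\tfrac14a^2\ge\tfrac18\mathbb E_{P_i}d^2 .$$
Averaging over the blocks gives $\sigma\ge\sigma_0/\sqrt8$ in place of $\sigma\ge\sigma_0/2$, which affects only the constants.
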